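\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{On the sharp threshold for dimension-free linear convergence of proximal methods for hypomonotone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{proximal point algorithm} (PPA) converges linearly on a maximal monotone operator $T$ whose inverse is Lipschitz continuous at the origin with modulus $a$. Gu and Yang found the exact convergence factor of the relaxed PPA, and one branch of their proof makes no use of monotonicity. In this paper, we determine how much monotonicity is needed by any method. We assume only that $T+\mu I$ is maximal monotone and that the Lipschitz estimate at the origin holds globally. If $\mu a<1$, the relaxed PPA with one correction term converges linearly for every proximal parameter $c<1/\mu$. Among deterministic methods with parameters at most $c$ and dimension-free guarantees, the gap between its factor and one is optimal up to an absolute constant, and this constant tends to one as $\mu a\to1$. An explicit variant is optimal up to an absolute constant for $L$-Lipschitz operators with $aL\ge2$. If $\mu a\ge1$, every method, even a randomized one, needs a number of evaluations that is exponential in the dimension. When the zero may be nonunique and only the distance to the set of zeros is controlled, the threshold is $\mu a=1/2$.
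\end{abstract}

\section{Introduction}\label{sc:intro}

The \emph{proximal point algorithm} (PPA) looks for a zero of a maximal monotone operator $T$ by iterating its resolvent $(I+cT)^{-1}$. Rockafellar \cite{Roc} proved that it converges linearly if $T^{-1}$ is Lipschitz continuous at the origin. This means that $T$ has a unique zero $z^*$ and that $\|z-z^*\|\le a\|v\|$ for all small $v\in T(z)$. Luque \cite{Luq} removed the uniqueness requirement, and Tao and Yuan \cite{TY} extended Rockafellar's theorem to the relaxed PPA. Gu and Yang \cite{GY} then found the exact factor for every relaxation parameter in $(0,2)$.

Many inclusion problems are only \emph{hypomonotone}, that is, $T+\mu I$ is monotone for some $\mu>0$. Examples are variational inequalities with Lipschitz maps, weakly convex--weakly concave saddle point problems, and fixed point problems for expansive Lipschitz maps. Several sufficient conditions for convergence without monotonicity are known. Pennanen \cite{Pen} and Combettes and Pennanen \cite{CP} treated operators with hypomonotone inverse. Arag\'on Artacho, Dontchev and Geoffroy \cite{ADG} treated regular operators when $c$ is large relative to $a$. Relaxed iterations were analyzed under the weak Minty condition of \cite{DDJ} in \cite{EPLP,AKW}, and local linear rates under metric subregularity were obtained in \cite{LTT,LT,Alc}. On the negative side, general Lipschitz fixed point problems require exponentially many evaluations \cite{HPV}.

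In the hypomonotone setting, two requirements on $c$ compete. Convergence of PPA needs $c$ to be large, whereas the proximal subproblem is guaranteed to be strongly monotone only for $c<1/\mu$. To our knowledge, it was not known where this conflict becomes an obstacle for all algorithms, nor which factor is the best possible before that point.

\subsection{Contributions}
Let $T+\mu I$ be maximal monotone, let Rockafellar's estimate hold globally with modulus $a$, and put $p=\mu a$ and $t=a/c$. We prove the following results.
\begin{enumerate}[(i)]
\item If $p<1$ and $c<1/\mu$, a corrected relaxed PPA, with one resolvent per iteration, reduces the squared distance to $z^*$ at the R-linear factor $1-1/(\kappa+\frac12)$, where
\begin{equation}\label{def:kappa}
\kappa:=\frac{t-p+\sqrt{(t-p)^2+1-p^2}}{1-p^2}.
\end{equation}
No deterministic method with proximal parameters at most $c$ has a dimension-free factor below $1-\Gamma(p)/\kappa$, where $\Gamma(p)\le4$ and $\Gamma(p)\to1$ as $p\to1$ (Theorems \ref{thm:main} and \ref{thm:lower}).
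\item If $p<1$ and $T$ is $L$-Lipschitz with $aL\ge2$, the best dimension-free factor of deterministic methods that evaluate $T$ is $1-\Theta((1-p)/(aL))$ (Theorems \ref{thm:explicit} and \ref{thm:lower-explicit}).
\item If $p\ge1$, the worst-case number of resolvent evaluations per digit of accuracy in $\R^n$ lies between constant multiples of $\max(p,1.06)^n$ and $(1+8p)^n$. Here $n\ge14$, all parameters below $1/\mu$ are allowed, and the lower bound covers randomized methods (Theorem \ref{thm:exp}).
\item If the zero may be nonunique, the threshold is $p=1/2$ (Theorem \ref{thm:subreg}). For an $L$-Lipschitz map with a unique fixed point and global error bound $\bar a$, the threshold is $L=1+1/\bar a$ (Theorem \ref{thm:fixed}).
\end{enumerate}
That some method converges when $p<1$ is not new. It follows from \cite{GY}, or from the weak Minty theory, by taking $a<c<1/\mu$. The new points are the optimal rates for all $c$, including those for which the relaxed PPA diverges, and the exponential lower bounds at the exact thresholds.

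Several of our tools are borrowed. The correction term is a Halpern-type step \cite{Hal,Kim,PR} whose anchor moves, an idea also used in \cite{ACS}. The explicit variant resembles the fast extragradient method \cite{LK}. The lower bounds below the threshold combine Nemirovsky's resisting oracle \cite{Nem} with the potential theory of matrix iterations \cite{DTT,Azi}. The exponential bound hides a direction by concentration of measure, as is done for erroneous oracles in \cite{SV}.

\subsection{Notation and organization}
We work in $\R^n$ with the Euclidean inner product and norm, and we identify $\C$ with $\R^2$. For $T:\R^n\rightrightarrows\R^n$ we write $J_{cT}:=(I+cT)^{-1}$ and $\zer(T):=T^{-1}(0)$.

Section \ref{sc:setting} states the assumptions and shows the limits of the relaxed PPA. The new schemes are analyzed in Section \ref{sc:factor}, and matching lower bounds are given in Section \ref{sc:optimal}. Section \ref{sc:threshold} treats the case $p\ge1$, and Section \ref{sc:related} treats nonunique zeros and fixed points. Section \ref{sc:conclusions} concludes.

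\section{Relaxed PPA without monotonicity}\label{sc:setting}
For $c,\gamma>0$, the relaxed PPA is
\begin{equation}\label{RPPA}
\tilde z^k:=J_{cT}(z^k),\qquad z^{k+1}:=(1-\gamma)z^k+\gamma\tilde z^k .
\end{equation}
We fix $\mu,a>0$ and use the following assumptions.

\begin{assumption}\label{as:hypo}
The operator $T+\mu I$ is maximal monotone.
\end{assumption}
\begin{assumption}\label{as:lip}
$\zer(T)=\{z^*\}$, and $\|z-z^*\|\le a\|v\|$ whenever $v\in T(z)$.
\end{assumption}
In Section \ref{sc:related}, Assumption \ref{as:lip} is weakened as follows.
\begin{assumption}\label{as:sub}
$\zer(T)\ne\emptyset$, and $\dist(z,\zer(T))\le a\|v\|$ whenever $v\in T(z)$.
\end{assumption}

By Minty's theorem, Assumption \ref{as:hypo} makes $J_{cT}$ single-valued, everywhere defined and $(1-c\mu)^{-1}$-Lipschitz for $0<c<1/\mu$. We only use such parameters, so that
\[
p:=\mu a<t:=a/c .
\]

For monotone $T$ and $\gamma\in(0,2)$, the exact factor of \eqref{RPPA} for the squared distance is the larger of $1-\frac{\gamma(2-\gamma)}{t^2+1}$ and $(1-\frac{\gamma}{t+1})^2$, see \cite[Theorem 3.1]{GY}. The second one applies below the line $t^2+\gamma=1$, and the proof given there uses only the Lipschitz estimate. We isolate the underlying inequality. Under Assumption \ref{as:lip}, for any $z$, any $v\in T(\tilde z)$ and any $\gamma\in(0,1)$,
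\begin{align}
\|(1-\gamma)z+\gamma\tilde z-z^*\|^2
&=(1-\gamma)\|z-z^*\|^2+\gamma\|\tilde z-z^*\|^2-\gamma(1-\gamma)\|z-\tilde z\|^2\notag\\
&\le(1-\gamma)\|z-z^*\|^2+\gamma\bigl(a^2\|v\|^2-(1-\gamma)\|z-\tilde z\|^2\bigr).\label{basic}
\end{align}
For $\tilde z=J_{cT}(z)$ and $v=(z-\tilde z)/c$, the last term vanishes on the line $t^2+\gamma=1$. This gives convergence when $a<c<1/\mu$. The next example shows that \eqref{RPPA} is nevertheless limited.

\begin{example}\label{ex:rppa}
Let $p=\cos\vartheta<1$ with $\vartheta\in(0,\pi/2)$, and let $T(z)=-e^{-i\vartheta}z/a$ on $\C$. Assumptions \ref{as:hypo} and \ref{as:lip} hold, and a step of \eqref{RPPA} multiplies $z^k$ by $1-\gamma/(1-te^{i\vartheta})$. If $c\le\mu a^2$, that is, $pt\ge1$, this number has modulus greater than one for every $\gamma>0$. If $p<t<1/p$, its squared modulus is at least
\[
\frac{t^2(1-p^2)}{(1-pt)^2+t^2(1-p^2)}>p^2 .
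\]
Thus the relaxed PPA diverges for small $c$, and its factor is never better than $p^2$.
\end{example}

We compare our schemes with arbitrary algorithms. A \emph{method with $N$ calls} chooses pairs $(x^k,c_k)$, $k=1,\dots,N$, receives $J_{c_kT}(x^k)$, and outputs a point $\hat z$. Each choice may be any function of the earlier answers and, for a randomized method, of random bits. The method knows $\mu$ and $a$, and it knows that $\dist(0,\zer(T))\le1$.

The \emph{optimal factor} $\varrho_*=\varrho_*(\mu,a,c)$ is the infimum of all $\varrho>0$ for which there is a constant $C$ with the following property. For all $n$ and $N$, some deterministic method with $N$ calls and $c_k\le c$ guarantees $\|\hat z-z^*\|^2\le C\varrho^N$ under Assumptions \ref{as:hypo} and \ref{as:lip}.

\section{Linear convergence factor}\label{sc:factor}
Throughout this section $p<1$ and $t>p$. With $\kappa>1$ given by \eqref{def:kappa}, we define
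\begin{equation}\label{def:pars}
\xi:=\frac1{2\kappa},\quad \varrho:=\frac{1-\xi}{1+\xi},\quad \gamma:=1-\varrho=\frac{1}{\kappa+\frac12},\quad
h:=p+(t-p)\xi,\quad m:=\frac{t-\varrho h}{1+\varrho}.
\end{equation}
Starting from $x^0=z^0$, the corrected relaxed PPA is
\begin{subequations}\label{scheme}
\begin{align}
\tilde z^k&:=J_{cT}(x^k),\\
z^{k+1}&:=(1-\gamma)z^k+\gamma\tilde z^k,\label{scheme-b}\\
x^{k+1}&:=z^{k+1}-(1-\gamma)\bigl[x^k-\tilde z^k+(1-2c\mu)(z^{k+1}-\tilde z^k)\bigr].\label{scheme-c}
\end{align}
\end{subequations}
Without the bracket in \eqref{scheme-c}, this is \eqref{RPPA}.

We first record some properties of the parameters. Since $(1-p^2)\kappa^2=2(t-p)\kappa+1$, we have $1-p^2=4(h-p)+4\xi^2$. Hence $h+\xi^2=p+(1-p^2)/4<1$, and
\begin{equation}\label{h-range}
p<h<1-\xi^2,\qquad 2m=(t-p)(1-\xi)+\xi(t+h)\ge t-p>0 .
\end{equation}
Moreover, $\varrho+\varrho^{-1}=2+4\xi^2/(1-\xi^2)$ and $1-h^2=4\xi^2+(h-p)(4-h-p)$. Together with \eqref{h-range}, this gives
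\begin{equation}\label{Delta}
\Delta:=1+2ph-(1+\varrho+\varrho^{-1})h^2=(h-p)(4-3h-p)+4\xi^2\Bigl(1-\frac{h^2}{1-\xi^2}\Bigr)>0 .
\end{equation}
The following lemma covers both \eqref{scheme} and its explicit variant.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:hypo} and \ref{as:lip} hold. Let $g^k\in aT(\tilde z^k)$ for $k\ge0$, let $z^k$ satisfy \eqref{scheme-b}, and put
\begin{gather*}
d^k:=z^k-\tilde z^k,\qquad e^k:=z^{k+1}-\tilde z^k=\varrho d^k,\\
P_k:=g^k+(t-2p)e^k,\qquad P_k':=g^{k+1}-td^{k+1},\qquad S_k:=m(d^{k+1}+\varrho e^k).
\end{gather*}
Suppose that
\begin{equation}\label{criterion}
\|P_k'+S_k\|\le\|\varrho P_k-S_k\|\quad\text{for all }k\ge0 .
\end{equation}
Then there is a constant $C$, depending only on $p$ and $t$, such that
\[
\|z^{k+1}-z^*\|^2+\|g^k\|^2\le C\varrho^k\bigl(\|z^0-z^*\|^2+\|g^0\|^2\bigr).
\]
\end{lemma}

\begin{proof}
For $s>0$, define
\begin{gather*}
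Q_s(g,d):=s\bigl(\|g\|^2-h^2\|d\|^2\bigr)-2h\bigl(\langle g,d\rangle-p\|d\|^2\bigr),\\
V_k:=\|z^{k+1}-z^*\|^2+Q_\varrho(g^k,e^k).
\end{gather*}
We divide the proof into three steps.

\emph{Step 1: $Q_{1/\varrho}(g^{k+1},d^{k+1})\le Q_\varrho(g^k,e^k)$.}
Write $g,g',e,d$ for $g^k,g^{k+1},e^k,d^{k+1}$, and drop the index of $P_k,P_k',S_k$. Since $\tilde z^{k+1}-\tilde z^k=e-d$, Assumption \ref{as:hypo} gives
\[
0\le M:=\langle g'-g,e-d\rangle+p\|e-d\|^2=\langle P'-P,e-d\rangle+(t-p)\bigl(\|e\|^2-\|d\|^2\bigr).
\]
We claim that
\begin{align}
Q_\varrho(g,e)&=\varrho\|P\|^2+2m\bigl[(t-p)\|e\|^2-(1+\varrho)\langle P,e\rangle\bigr],\label{Q1}\\
\varrho\, Q_{1/\varrho}(g',d)&=\|P'\|^2+2m\bigl[\varrho(t-p)\|d\|^2+(1+\varrho)\langle P',d\rangle\bigr].\label{Q2}
\end{align}
Indeed, put $t':=t-2p$. By \eqref{def:pars}, $(1+\varrho)h=t-\varrho t'$, and therefore
\begin{gather*}
(1+\varrho)m=t-\varrho h=h+\varrho t',\\
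2(p-\varrho t')=(1+\varrho)(h-t'),\qquad 2(t+\varrho p)=(1+\varrho)(t+h).
\end{gather*}
On the right of \eqref{Q1}, the coefficients of $\|g\|^2$, $\langle g,e\rangle$ and $\|e\|^2$ are thus
\[
\varrho,\qquad -2h,\qquad \varrho t'^2+(h+\varrho t')(h-t')=2ph-\varrho h^2 .
\]
On the right of \eqref{Q2}, the coefficients of $\|g'\|^2$, $\langle g',d\rangle$ and $\|d\|^2$ are
\[
1,\qquad -2\varrho h,\qquad t^2-(t-\varrho h)(t+h)=2\varrho ph-h^2 .
\]
This proves the claim. Subtracting, and using \eqref{criterion}, we obtain
\begin{align*}
Q_\varrho(g,e)-Q_{1/\varrho}(g',d)
&=2mM-\varrho^{-1}\langle P'+\varrho P,\;P'-\varrho P+2S\rangle\\
&=2mM+\varrho^{-1}\bigl(\|\varrho P-S\|^2-\|P'+S\|^2\bigr)\ge0 .
\end{align*}

\emph{Step 2: $V_k\le\varrho V_{k-1}$ for $k\ge1$.}
By \eqref{basic} and the definition of $\Delta$,
\begin{align*}
\|z^{k+1}-z^*\|^2&\le\varrho\|z^k-z^*\|^2+\gamma\|g^k\|^2-\gamma\varrho\|d^k\|^2,\\
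Q_\varrho(g^k,\varrho d^k)&=\varrho\,Q_{1/\varrho}(g^k,d^k)-\gamma\|g^k\|^2+\gamma\varrho(1-\Delta)\|d^k\|^2 .
\end{align*}
We add these relations and apply \eqref{Delta} and Step 1.

\emph{Step 3: $V_k$ controls the error.}
Put $u:=\tilde z^k-z^*$ and $b:=2ph-\varrho h^2>-1$. Since $z^{k+1}-z^*=u+e$, completing the square in $e$ gives
\[
(1+b)V_k=\|(1+b)e+u-hg\|^2+b\|u\|^2+2h\langle u,g\rangle+\bigl(\varrho(1+b)-h^2\bigr)\|g\|^2 .
\]
The two assumptions give $\langle u,g\rangle\ge-p\|u\|^2$ and $\|u\|\le\|g\|$. Hence $b\|u\|^2+2h\langle u,g\rangle\ge-\varrho h^2\|g\|^2$, and
\[
(1+b)V_k\ge\|(1+b)e+u-hg\|^2+\varrho\Delta\|g\|^2 .
\]
So $\|g\|^2$, then $\|u\|^2$, and then $\|e\|^2$ are bounded by constant multiples of $V_k$. By Step 2, $V_k\le\varrho^kV_0$. Finally, $\|\tilde z^0-z^*\|\le\|g^0\|$ shows that $V_0$ is at most a constant multiple of $\|z^0-z^*\|^2+\|g^0\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
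Let Assumptions \ref{as:hypo} and \ref{as:lip} hold with $\mu a<1$, and let $0<c<1/\mu$. Then the iterates of \eqref{scheme} satisfy
\begin{equation}\label{rate}
\|z^k-z^*\|^2\le C\Bigl(1-\frac1{\kappa+\frac12}\Bigr)^k\|z^0-z^*\|^2,
\end{equation}
where $C$ depends only on $p$ and $t$.
\end{theorem}

\begin{proof}
Let $g^k:=t(x^k-\tilde z^k)\in aT(\tilde z^k)$. Since $tc\mu=p$, \eqref{scheme-c} reads $P_k'=t(x^{k+1}-z^{k+1})=-\varrho P_k$. Thus \eqref{criterion} holds with equality. The map $J_{cT}$ fixes $z^*$ and is $\frac{t}{t-p}$-Lipschitz, so $\|g^0\|$ is at most a constant multiple of $\|z^0-z^*\|$. Lemma \ref{lem:main} now gives \eqref{rate}.
\end{proof}

\begin{remark}
Suppose that the estimate in Assumption \ref{as:lip} holds only for $\|v\|\le\tau$, as in \cite{Roc,GY}. Then \eqref{rate} still holds for $z^0$ near $z^*$. Indeed, the bound of Lemma \ref{lem:main} at index $k$ uses the estimate only at $\tilde z^0,\dots,\tilde z^k$. By \eqref{scheme-c} and the Lipschitz continuity of $J_{cT}$, that bound implies $\|g^{k+1}\|\le C'\|z^0-z^*\|$ with $C'$ independent of $k$. The claim follows by induction once $C'\|z^0-z^*\|\le a\tau$.
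\end{remark}

Next, let $T=F+B$, where $F$ is single-valued and $L$-Lipschitz and $B$ is maximal monotone. In this case the resolvent of $T$ can be avoided. We set $t:=p+2aL$ in \eqref{def:kappa} and \eqref{def:pars}, put $\alpha:=a/(t-m)>0$, start from $x^0=y^0=z^0$, and iterate
\begin{equation}\label{explicit}
\left\{
\begin{aligned}
\tilde z^k&:=J_{\alpha B}\bigl(x^k-\alpha F(y^k)\bigr),\\
g^k&:=a\bigl(F(\tilde z^k)-F(y^k)\bigr)+(t-m)(x^k-\tilde z^k),\\
z^{k+1}&:=(1-\gamma)z^k+\gamma\tilde z^k,\qquad e^k:=z^{k+1}-\tilde z^k,\\
x^{k+1}&:=z^{k+1}-\tfrac{m\varrho}{t-m}\,e^k,\\
y^{k+1}&:=z^{k+1}-\tfrac{\varrho}{m}\bigl(g^k+(t-2p-m)e^k\bigr).
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $T=F+B$ be as above and satisfy Assumptions \ref{as:hypo} and \ref{as:lip} with $\mu a<1$. Then the iterates of \eqref{explicit} satisfy \eqref{rate}, with $\kappa\le(4aL+1)/(1-\mu a)$.
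\end{theorem}

\begin{proof}
The first two lines of \eqref{explicit} give $g^k\in aT(\tilde z^k)$. Substituting the definitions of $x^{k+1}$ and $y^{k+1}$, we find
\begin{align*}
P_k'+S_k&=g^{k+1}+(t-m)(\tilde z^{k+1}-x^{k+1})=a\bigl(F(\tilde z^{k+1})-F(y^{k+1})\bigr),\\
\varrho P_k-S_k&=m(\tilde z^{k+1}-y^{k+1}).
\end{align*}
By \eqref{h-range}, $m\ge aL$, so \eqref{criterion} holds. The vector $g^0$ vanishes for $z^0=z^*$ and is Lipschitz in $z^0$, with a constant depending only on $p$ and $t$. Hence Lemma \ref{lem:main} gives \eqref{rate}. Finally, \eqref{def:kappa} yields $\kappa\le(2(t-p)+1)/(1-p)$.
\end{proof}

\section{The obtained factors are optimal in order}\label{sc:optimal}
We first reduce the lower bounds to a problem of rational approximation. Given $c_1,\dots,c_k$, let $\mathcal R_k$ be the space of functions
\[
f(\lambda)=\frac{q(\lambda)}{(1+c_1\lambda)\cdots(1+c_k\lambda)},
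\]
where $q$ is a real polynomial of degree at most $k$ with $q(0)=0$. These spaces increase with $k$. For $0<c_j<1/\mu$, their elements are bounded on the half-plane $\re\lambda\ge-\mu$.

\begin{lemma}\label{lem:resist}
Fix a deterministic method with $N$ calls in dimension $n\ge2(N+2)^2$. Let $\omega$ be a probability measure on $\{\re\lambda\ge-\mu\}$. Suppose that $\|1-f\|_{L^2(\omega)}\ge E$ for all $f\in\mathcal R_N$ and all parameters $c_1,\dots,c_N$ that the method may use.
\begin{enumerate}[(a)]
\item If $|\lambda|\ge1/a$ on the support of $\omega$, there is an affine $T$ satisfying Assumptions \ref{as:hypo} and \ref{as:lip} with $\|z^*\|=1$ and $\|\hat z-z^*\|\ge E$.
\item If $\re\lambda=\sigma:=1/a-2\mu\ge0$ on the support of $\omega$, there is an affine $T$ satisfying Assumptions \ref{as:hypo} and \ref{as:sub} with $\dist(0,\zer(T))=1$ and $\dist(\hat z,\zer(T))\ge E$.
\end{enumerate}
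If $|\lambda|\le L$ on the support, part (a) also holds for methods that evaluate $T$ instead of resolvents. In this case the hypothesis is taken with all $c_j=0$, and $T$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
We regard the complex space $L^2(\omega)$ as a real Hilbert space. We define a model space $\mathcal H$, a model operator $A$ and subspaces $\mathcal V_k$ by
\begin{align*}
\text{(a)}\quad&\mathcal H=L^2(\omega),&&A(f)=\lambda(f-1),&&\mathcal V_k=\mathcal R_k,\\
\text{(b)}\quad&\mathcal H=L^2(\omega)^2,&&A(f,g)=\bigl(\lambda(f-1),\,b(f-1)\bigr),&&\mathcal V_k=\mathcal R_k\times(\mathcal R_k+\R),
\end{align*}
where $b:=2\sqrt{\mu(\mu+\sigma)}$. The resolvent $J_{c_kA}$ sends $f$ to $f':=(f+c_k\lambda)/(1+c_k\lambda)$, and in case (b) it sends $g$ to $g-c_kb(f'-1)$. Thus it maps $\mathcal V_{k-1}$ into $\mathcal V_k$.

We answer the calls while maintaining a linear isometry $U:\mathcal V_k\to\R^n$ and a subspace $W\perp U\mathcal V_k$, initially $W=\{0\}$. At the $k$-th call, write $x^k=Uy+w$ with $y\in\mathcal V_{k-1}$ and $w\perp U\mathcal V_{k-1}$. We add $w$ to $W$, extend $U$ isometrically to $\mathcal V_k$ with values in $W^\perp$, and answer
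\[
UJ_{c_kA}(y)+\frac{w}{1+c_k/a}.
\]
An evaluation of $T$ is answered by $UA(y)+w/a$ instead. At the end, we decompose $\hat z=U\hat y+\hat w$ in the same way and add $\hat w$ to $W$. Then $\dim W\le N+1$.

The inner product on $\mathcal R_N+\R$ is determined by the integrals of $r:=(N+1)(N+2)/2$ bounded real functions, one of which is the constant $1$. By Richter's theorem \cite{Ric}, some probability measure $\omega'$ with at most $r$ atoms in the support of $\omega$ gives the same $r$ integrals. Let $\mathcal H'$ and $A'$ be the model built from $\omega'$. Then $\mathcal V_N$ embeds isometrically in $\mathcal H'$, and $\dim\mathcal H'+\dim W\le4r+N+1\le n$. We can therefore extend $U$ to an isometry $\mathcal H'\to W^\perp$ and define
\[
T(Uy+w):=UA'(y)+w/a\qquad(y\in\mathcal H',\ w\perp U\mathcal H').
\]
All the answers are correct for this $T$, so the method outputs $\hat z$ on it.

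In case (a), the assumptions and the Lipschitz bound follow from the location of the atoms, and $z^*=U1$. In case (b), they follow from
\[
(\sigma+\mu)\|f\|^2+b\langle f,g\rangle+\mu\|g\|^2\ge0\quad\text{and}\quad|\lambda|^2+b^2\ge(\sigma+2\mu)^2=a^{-2},
\]
and $\zer(T)=U(\{1\}\times L^2(\omega'))$. In both cases, the distance from $\hat z$ to $\zer(T)$ is at least $\|1-\hat f\|\ge E$, where $\hat f\in\mathcal R_N$ is the first component of $\hat y$.
\end{proof}

The measures $\omega$ will be harmonic measures. Let $\Omega$ be a Jordan domain on the Riemann sphere that contains $0$ and the poles $-1/c_j$, where the pole is $\infty$ if $c_j=0$. Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$. Let $\omega$ be the image under $\varphi$ of the uniform measure on the unit circle, and put $\zeta_j:=\varphi^{-1}(-1/c_j)$. For $f\in\mathcal R_N$, the function
\[
\bigl(1-f(\varphi(\zeta))\bigr)\prod_{j=1}^N\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}
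\]
is holomorphic in the disc and continuous on its closure. The mean value inequality gives
\begin{equation}\label{szego}
\|1-f\|_{L^2(\omega)}\ge|\zeta_1|\cdots|\zeta_N| .
\end{equation}

Suppose that a M\"obius map sends $\Omega$ onto the sector $0<\arg\chi<\pi/\nu$. Suppose also that it sends a pole and the origin to the points of the unit circle with arguments $2\theta$ and $\pi/\nu-\vartheta$, where $2\theta<\pi/\nu-\vartheta$. The map $\chi\mapsto\chi^\nu$ takes the sector onto the upper half-plane. It takes the two points to $\chi_1=e^{2i\nu\theta}$ and $\chi_2=-e^{-i\nu\vartheta}$. For this pole we therefore have
\begin{equation}\label{sector}
|\zeta|=\Bigl|\frac{\chi_1-\chi_2}{\chi_1-\bar\chi_2}\Bigr|
=\frac{\cos(\nu\theta+\nu\vartheta/2)}{\cos(\nu\theta-\nu\vartheta/2)}=\frac{1-X}{1+X},\qquad X:=\tan(\nu\theta)\tan\frac{\nu\vartheta}{2}.
\end{equation}
Note that $|\zeta|^2\ge1-4X$.

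\begin{theorem}\label{thm:lower}
Let $p=\mu a<1$ and $0<c<1/\mu$. Put $\vartheta:=\arccos p$ and $\nu:=\pi/(2\pi-\vartheta)$. Then
\[
\frac1{\kappa+\frac12}\le1-\varrho_*\le\frac{\Gamma(p)}{\kappa},\qquad
\Gamma(p):=\frac{4\tan(\nu\pi/2)\tan(\nu\vartheta/2)}{\sin\vartheta}\le4 .
\]
In particular, $\kappa(1-\varrho_*)\to1$ as $p\to1$, uniformly in $c$.
\end{theorem}

\begin{proof}
The first inequality is Theorem \ref{thm:main}. For the second, let
\[
\Omega:=\{\re\lambda<-\mu\}\cup\{|\lambda|<1/a\},\qquad
\chi(\lambda):=\frac{a\lambda+e^{-i\vartheta}}{a\lambda+e^{i\vartheta}} .
\]
Every finite boundary point of $\Omega$ satisfies $\re\lambda\ge-\mu$ and $|\lambda|\ge1/a$. The boundary consists of two arcs joining the corners $-e^{\pm i\vartheta}/a$, one through $\infty$ and one through $1/a$. The map $\chi$ sends the corners to $0$ and $\infty$. As $\lambda$ runs through $(-\infty,1/a)$, $\chi(\lambda)$ runs along the unit circle from argument $0$ to $2\pi-\vartheta$. Hence $\chi(\Omega)$ is the sector of opening $\pi/\nu$. The origin goes to the argument $2\pi-2\vartheta$, and $-1/c$ goes to the argument $2\theta$, where
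\[
\theta:=\arctan\frac{\sin\vartheta}{t-p}\in\Bigl(0,\frac\pi2\Bigr).
\]
A smaller parameter $c_j\le c$ gives a smaller $\theta$, and thus a larger $|\zeta_j|$. By \eqref{szego}, \eqref{sector} and Lemma \ref{lem:resist}(a), we get $1-\varrho_*\le4X$.

It follows from \eqref{def:kappa} that $1/\kappa=\sin\vartheta\tan(\theta/2)$. Therefore
\[
4X\kappa=\frac{\tan(\nu\theta)}{\tan(\theta/2)}\cdot\frac{4\tan(\nu\vartheta/2)}{\sin\vartheta}.
\]
We have $\frac12<\nu<\frac23$. The first quotient increases with $\theta$, because its logarithmic derivative is $2\nu/\sin(2\nu\theta)-1/\sin\theta\ge0$. It is thus at most $\tan(\nu\pi/2)$, which proves $4X\kappa\le\Gamma(p)$. Moreover,
\[
\Gamma(p)\le4\sqrt3\,\frac{\tan(\vartheta/3)}{\sin\vartheta}\le4\sqrt3\tan\frac\pi6=4 .
\]
As $p\to1$, we have $\vartheta\to0$ and $\nu\to\frac12$, so $\Gamma(p)\to1$. At the same time, $\kappa\ge(1-p^2)^{-1/2}\to\infty$.
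\end{proof}

For fixed $c\mu$, Theorem \ref{thm:lower} gives $1-\varrho_*\sim\frac{c\mu}{1-c\mu}(1-p)$ as $p\to1$. If $c$ may be arbitrarily close to $1/\mu$, the optimal gap is instead asymptotic to $\sqrt{1-p^2}$. By Example \ref{ex:rppa}, the relaxed PPA eventually diverges in the first regime, and its gap is at most $1-p^2$ in the second.

We turn to explicit methods. Define $\varrho_*^L$ in the same way as $\varrho_*$, but for single-valued $L$-Lipschitz operators and with one evaluation of $T$ as a call.

\begin{theorem}\label{thm:lower-explicit}
If $\mu a<1$ and $aL\ge2$, then
\[
\frac{1-\mu a}{10\,aL}\le1-\varrho_*^L\le\frac{8(1-\mu a)}{aL}.
\]
\end{theorem}

\begin{proof}
Put $\ell:=aL$. The scheme \eqref{explicit} with $B=0$ uses two evaluations per iteration. Hence $1-\varrho_*^L\ge\gamma/2\ge(1-p)/(10\ell)$.

Conversely, let $D$ be the closed disc with diameter $[-\mu,L]$. Let $\Omega$ be the union of $\{|\lambda|<1/a\}$ and the complement of $D$ in the Riemann sphere. On $\partial\Omega$ we have $\re\lambda\ge-\mu$ and $1/a\le|\lambda|\le L$. The corners are $-e^{\pm i\vartheta}/a$, where now $\vartheta\in(0,\pi)$ and $\cos\vartheta=(p\ell-1)/(\ell-p)$.

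Define $\chi$ as before, using this $\vartheta$. Then $\chi(\infty)=1$ and $\chi(L)=e^{-2i\theta}$, where $\tan\theta=\sin\vartheta/(\ell+\cos\vartheta)$. Thus $e^{2i\theta}\chi$ maps $\Omega$ onto the sector of opening $\pi/\nu:=2\pi-\vartheta+2\theta>\pi$. It sends the pole $\infty$ to the argument $2\theta$ and the origin to the argument $\pi/\nu-\vartheta$. Since $\nu<1$, in \eqref{sector} we have
\[
X\le\tan\theta\tan\frac\vartheta2=\frac{1-\cos\vartheta}{\ell+\cos\vartheta}=\frac{1-p}{\ell-1}.
\]
By \eqref{szego} and Lemma \ref{lem:resist}, $1-\varrho_*^L\le4X\le8(1-p)/\ell$.
\end{proof}

\section{The threshold is sharp}\label{sc:threshold}
Let $p\ge1$. We apply Lemma \ref{lem:resist}(a) to the uniform measure on $|\lambda|=1/a$. All poles lie outside this circle, so we may take $E=1$. Thus, even on affine operators, no deterministic method can guarantee any progress within $\sqrt{n/2}-2$ calls. For nonlinear operators the cost is exponential. The proof rests on the fact that a point is hard to locate from approximate distances.

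\begin{lemma}\label{lem:hide}
Let $K>1$ and $1<\beta<(K+K^{-1})/2$. There are $\delta,C>0$, depending only on $K$ and $\beta$, with the following property. For each $d$ with $\beta^{d-1}\ge2$, there are a random point $w^*$ in the unit ball of $\R^d$ and a random $K$-Lipschitz function $\psi:\R^d\to\R$ such that
\begin{equation}\label{psi}
\psi(w^*)=0\quad\text{and}\quad\psi(w)\ge\|w-w^*\|\ \text{ for all }w .
\end{equation}
Moreover, the output $\hat w$ of any randomized algorithm that evaluates $\psi$ at $N$ points satisfies $\|\hat w-w^*\|\ge\delta\exp(-CN\beta^{-d})$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\eta:=\sqrt{1-\beta^{-2}}$. The bound on $\beta$ is equivalent to $\sqrt{1+\eta}<K\sqrt{1-\eta}$. Hence we can choose $r\in(0,1)$ so small that, with $\varepsilon:=r/(1-r)$,
\begin{equation}\label{Lambda}
\Lambda:=\sqrt{1+\eta}+\varepsilon\le K\bigl(\sqrt{1-\eta}-\varepsilon\bigr).
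\end{equation}
Let $v_0,v_1,\dots$ be independent and uniform on the unit sphere. Put $s_j:=(1-r)r^j$, $w_0:=0$ and $w_{j+1}:=w_j+s_jv_j$. The closed balls $D_j$ with center $w_j$ and radius $r^j$ are nested, and we let $w^*$ be their common point. Define
\begin{gather*}
n_j(w):=\sqrt{\|w-w_j\|^2+s_j^2},\qquad \phi_j(w):=\max\{K\dist(w,D_j),\ \Lambda n_j(w)\},\\
\psi_j(w):=\max\{\phi_j(w),\ \|w-w_{j+1}\|+r^{j+1}\},\qquad\psi:=\inf_{j\ge0}\psi_j .
\end{gather*}
Since $\Lambda\le K$, all $\psi_j$ are $K$-Lipschitz, and so is $\psi$. We also have $\psi_j(w)\ge\|w-w^*\|$ and $\psi_j(w^*)\to0$, which gives \eqref{psi}.

We say that $w$ \emph{misses} $j$ if $|\langle w-w_j,v_j\rangle|\le\eta\|w-w_j\|$. In this case $\|w-w_{j+1}\|^2$ lies between $(1-\eta)n_j(w)^2$ and $(1+\eta)n_j(w)^2$. Since $r^{j+1}=\varepsilon s_j\le\varepsilon n_j(w)$, \eqref{Lambda} gives
\[
\|w-w_{j+1}\|+r^{j+1}\le\Lambda n_j(w)\le K\dist(w,D_{j+1}).
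\]
Hence $\psi_j(w)=\phi_j(w)$, and $\psi_i(w)\ge K\dist(w,D_{j+1})\ge\phi_j(w)$ for $i>j$. We conclude that, if $w$ misses $j$, then
\begin{equation}\label{miss}
\psi(w)=\min\{\psi_0(w),\dots,\psi_{j-1}(w),\phi_j(w)\}\quad\text{and}\quad\|w-w^*\|\ge s_j/K .
\end{equation}
The minimum in \eqref{miss} depends only on $w$ and $v_0,\dots,v_{j-1}$.

Given $v_0,\dots,v_{j-1}$, a fixed point fails to miss $j$ with probability at most
\[
q:=(1-\eta^2)^{(d-1)/2}=\beta^{1-d}\le\tfrac12 .
\]
Indeed, for a unit vector $u$, the variable $1-\langle u,v_j\rangle^2$ has density proportional to $x^{(d-3)/2}(1-x)^{-1/2}$ on $(0,1)$. The bound follows by rescaling the integral over $(0,1-\eta^2)$ to $(0,1)$. Put $M:=\lfloor1/(2q)\rfloor\ge1/(4q)$.

We now fix the random bits of the algorithm. We count its output as query $N+1$ and repeat this query forever. The \emph{level} of a query is the least $j$ that it misses among those not smaller than the level of the previous query. The initial level is $0$, and the level is $\infty$ if there is no such $j$. Let $\tau_j\le\infty$ be the index of the first query of level at least $j$. By \eqref{miss}, the index $\tau_j$ and the queries up to this index are determined by $v_0,\dots,v_{j-1}$.

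Starting from query $\tau_j$, we simulate the algorithm by answering with the minimum in \eqref{miss}. The first $M$ simulated queries do not depend on $v_j$. If all of them miss $j$, they are the true queries, and $\tau_{j+1}\ge\tau_j+M$. Thus the event $E_j:=\{\tau_{j+1}\ge\tau_j+M\}$ has conditional probability at least $1-Mq\ge\frac12$ given $v_0,\dots,v_{j-1}$. It is determined by $v_0,\dots,v_j$, and it is understood to hold if $\tau_j=\infty$.

Let $l:=\lfloor N/M\rfloor+1$. By comparison with fair coins, at least $l$ of the events $E_0,\dots,E_{2l-2}$ occur with probability at least $\frac12$. In that case $\tau_{2l-1}\ge1+lM>N+1$. The output then has a level $j\le2l-2\le8qN$, and \eqref{miss} gives $\|\hat w-w^*\|\ge(1-r)r^{8qN}/K$.
\end{proof}

For the matching upper bound, let $c=1/(2\mu)$, $\tilde z=J_{cT}(x)$ and $z\in\zer(T)$. Assumption \ref{as:hypo} gives $2\langle x-\tilde z,\tilde z-z\rangle+\|\tilde z-z\|^2\ge0$, that is, $\|x-\tilde z\|\le\|x-z\|$. Under Assumption \ref{as:sub}, and in particular under Assumption \ref{as:lip}, we obtain
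\begin{equation}\label{half}
\dist(\tilde z,\zer(T))\le2p\,\|x-\tilde z\|\le2p\,\dist(x,\zer(T)).
\end{equation}

\begin{theorem}\label{thm:exp}
Let $p=\mu a\ge1$, $\beta:=\max(p,1.06)$ and $n\ge14$. Consider a randomized method that makes $N$ evaluations of $T$ or of resolvents $J_{c_kT}$ with arbitrary $c_k\in(0,1/\mu)$. There is a single-valued $2\mu$-Lipschitz operator $T$ on $\R^n$, satisfying Assumptions \ref{as:hypo} and \ref{as:lip} with $\|z^*\|\le1$, such that
\begin{equation}\label{exp-bound}
\|\hat z-z^*\|\ge\delta\exp(-CN\beta^{-n})
\end{equation}
with probability at least $1/2$. Here $\delta,C>0$ depend only on $p$. Conversely, under these two assumptions and $\|z^*\|\le1$, accuracy $\epsilon\in(0,1)$ is reached with $(1+8p)^n\lceil\log_2(1/\epsilon)\rceil$ calls with $c=1/(2\mu)$.
\end{theorem}

\begin{proof}
Let $\sigma:=p+\sqrt{p^2-1}$ and $K:=\sqrt{1+\sigma^2}$. Then $\sigma+\sigma^{-1}=2p$ and $K^2=2p\sigma\le4p^2$. Since $K>\sigma$ and $K\ge\sqrt2$, the number $(K+K^{-1})/2$ exceeds both $p$ and $1.06$. Also $\beta^{n-2}\ge2$. We take $\psi$ from Lemma \ref{lem:hide} with $d=n-1$ and define
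\[
T(s,w):=\Bigl(-\frac1a\sqrt{s^2+\psi(w)^2},\ 0\Bigr),\qquad(s,w)\in\R\times\R^{n-1}.
\]
This operator is Lipschitz with constant $K/a\le2\mu$. By \eqref{psi}, Assumption \ref{as:lip} holds with $z^*=(0,w^*)$. For two points $z=(s,w)$ and $z'=(s',w')$, put $x:=|s-s'|$ and $y:=\|w-w'\|$. Then
\[
-a\langle T(z)-T(z'),z-z'\rangle\le x\sqrt{x^2+K^2y^2}\le\frac\sigma2x^2+\frac{x^2+K^2y^2}{2\sigma}=p\,(x^2+y^2).
\]
So $T+\mu I$ is monotone and continuous, and Assumption \ref{as:hypo} holds.

A resolvent of $T$ leaves $w$ unchanged. Hence both $T(s,w)$ and $J_{c_kT}(s,w)$ can be computed from the single value $\psi(w)$. Lemma \ref{lem:hide} gives \eqref{exp-bound} for the random $T$, and by averaging for at least one fixed $T$.

For the converse, suppose that $z^*$ lies in a known ball of radius $R$. We cover it by at most $(1+8p)^n$ balls of radius $R/(4p)$ and evaluate the resolvent at their centers. We select the center $x$ with the least $\|x-J_{cT}(x)\|$. By \eqref{half}, this residual is at most $R/(4p)$, and $\|J_{cT}(x)-z^*\|\le R/2$. We then repeat with the new ball.
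\end{proof}

\section{Two related thresholds}\label{sc:related}
For monotone operators, uniqueness of the zero is not needed for linear convergence \cite{Luq}. For hypomonotone operators, dropping it halves the threshold. The first assertion below is of a known type \cite{LTT,LT}. The others show that no method has a larger threshold.

\begin{theorem}\label{thm:subreg}
Consider operators satisfying Assumptions \ref{as:hypo} and \ref{as:sub} with $\dist(0,\zer(T))\le1$, and methods that may use any $c_k\in(0,1/\mu)$.
\begin{enumerate}[(i)]
\item PPA with $c=1/(2\mu)$ and $\gamma=1$ satisfies $\dist(z^{k+1},\zer(T))\le2p\dist(z^k,\zer(T))$.
\item Let $p\le1/2$ and $n\ge2(N+2)^2$. For every deterministic method with $N$ calls, there is an affine operator in this class with
\[
\dist(\hat z,\zer(T))\ge\Bigl(\frac p{2-3p}\Bigr)^N .
\]
In particular, no progress can be guaranteed at $p=1/2$.
\item Let $p>1/2$, $1<\beta<p+\frac1{4p}$ and $\beta^{n-2}\ge2$. For every randomized method with $N$ calls, there is an operator in this class, whose zeros form a line, such that $\dist(\hat z,\zer(T))\ge\delta\exp(-CN\beta^{-n})$ with probability at least $1/2$. Here $\delta,C>0$ depend only on $p$ and $\beta$.
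\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is \eqref{half}.

For (ii), let $\sigma:=1/a-2\mu$. If $\sigma=0$, we apply Lemma \ref{lem:resist}(b) to the point mass at $0$, with $E=1$. If $\sigma>0$, we take $\Omega=\{\re\lambda<\sigma\}$, for which $\varphi^{-1}(\lambda)=\lambda/(2\sigma-\lambda)$. Then
\[
|\zeta_j|=\frac1{1+2\sigma c_j}\ge\frac1{1+2\sigma/\mu}=\frac p{2-3p},
\]
and the claim follows from \eqref{szego} and Lemma \ref{lem:resist}(b).

For (iii), we take $\psi$ from Lemma \ref{lem:hide} with $K=2p$ and $d=n-1$, and we define $T(s,w):=(\psi(w)/a,0)$. Then $\zer(T)=\R\times\{w^*\}$, and Assumption \ref{as:sub} follows from \eqref{psi}. In the notation of the previous proof,
\[
-a\langle T(z)-T(z'),z-z'\rangle\le2pxy\le p(x^2+y^2),
\]
so Assumption \ref{as:hypo} holds. Each call is again simulated by one evaluation of $\psi$.
\end{proof}

Residual bounds for Halpern iterations of expansive maps were studied in \cite{Dia,BCL}. Under an error bound, our results give the exact amount of expansion that can be tolerated.

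\begin{theorem}\label{thm:fixed}
Let $L>1$ and $\bar a>0$. Consider $L$-Lipschitz maps $G:\R^n\to\R^n$ with a fixed point $z^*$ such that $\|x-z^*\|\le\bar a\|x-G(x)\|$ for all $x$.
\begin{enumerate}[(i)]
\item If $(L-1)\bar a<1$, a method with one evaluation of $G$ per iteration satisfies \eqref{rate} with
\[
\kappa\le\frac{4(L+1)\bar a+6}{1-(L-1)\bar a}.
\]
\item If $(L-1)\bar a\ge1$, there are $\beta>1$ and $\delta,C,n_0>0$, depending only on $L$, with the following property. For $n\ge n_0$ and every randomized method with $N$ evaluations of $G$, there is such a map with $\|z^*\|\le1$ for which \eqref{exp-bound} holds with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $c:=1/(L+1)$. Let $T$ be the operator whose graph consists of the pairs $(z,v)$ with $v=x-G(x)$ and $z=x-cv$, where $x\in\R^n$. For two such pairs, the Lipschitz condition on $G$ reads
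\[
\bigl\langle(L+1)(x-x')-(v-v'),\ (L-1)(x-x')+(v-v')\bigr\rangle\ge0 .
\]
This is equivalent to $\langle v-v',z-z'\rangle\ge-\mu\|z-z'\|^2$ with $\mu:=(L^2-1)/(2L)$. Since $c\mu<1$ and $I+cT$ is surjective, Assumption \ref{as:hypo} holds, and $J_{cT}=(LI+G)/(L+1)$. Assumption \ref{as:lip} holds with $a:=\bar a+c$. Thus
\[
t=(L+1)\bar a+1,\qquad1-p=\frac{L+1}{2L}\bigl(1-(L-1)\bar a\bigr)>0 .
\]
The claim follows from Theorem \ref{thm:main} and $\kappa\le(2t+1)/(1-p)$.

For (ii), we take $\psi$ from Lemma \ref{lem:hide} with $K^2=1+1/L$, $d=n-1$ and any admissible $\beta$, and we define
\[
G(s,w):=\Bigl(s+(L-1)\sqrt{s^2+\psi(w)^2},\ w\Bigr).
\]
The error bound holds with constant $1/(L-1)\le\bar a$. With $x$ and $y$ as in the proof of Theorem \ref{thm:exp}, and $u:=\sqrt{x^2+K^2y^2}$, we have
\[
\|G(z)-G(z')\|^2\le\bigl(x+(L-1)u\bigr)^2+y^2\le L\bigl(x^2+(L-1)u^2\bigr)+y^2=L^2(x^2+y^2).
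\]
So $G$ is $L$-Lipschitz, and Lemma \ref{lem:hide} applies as before.
\end{proof}

\section{Concluding remarks}\label{sc:conclusions}
The branch of the analysis in \cite{GY} that does not use monotonicity leads to the exact limit of Rockafellar's linear convergence theorem for hypomonotone operators. Dimension-free linear convergence is possible if and only if $\mu a<1$. Without uniqueness of the zero, and with all parameters below $1/\mu$ allowed, it is possible if and only if $\mu a<1/2$. Below the first threshold, one correction term makes the relaxed PPA optimal up to an absolute constant, and asymptotically optimal as $\mu a\to1$. At and above it, the cost is exponential in the dimension.

Some questions remain open. We have not determined the exact value of $\varrho_*$ for fixed $\mu a<1$. The lower bounds of Section \ref{sc:optimal} concern deterministic methods in dimensions that grow with $N$, and our schemes require the values of $\mu$ and $a$. Finally, the operators in Theorem \ref{thm:exp} are not surjective. When $T^{-1}$ is Lipschitz continuous everywhere, the affine examples of Section \ref{sc:threshold} still rule out dimension-free deterministic rates for $\mu a\ge1$, but we do not know whether the cost is then exponential.

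\end{document}
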